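# Decoy Ballots in Balanced Samples: The Devil's Menu and the First Dirichlet Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Devil's Menu buys real ballots cheaply because quotas reveal how many there are. We ask how much protection decoy ballots can give when the sample must be guaranteed to be representative. There are $n$ citizens with $d$ independent, evenly split binary traits. Each receives a real ballot, worth $V$ to him, with probability $p$. The vector of the sample's imbalances must always lie in a symmetric convex body $K$. The adversary may use any mechanism with nonnegative payments that do not depend on the tally. Citizens do not collude and may refuse the final price. We show that, against the best sampling design, the least expected cost of buying an expected share $\alpha\in(0,1)$ of the real ballots is

$$nV\Big[p\alpha+(1-p)\,\Phi\big(\Phi^{-1}(\alpha)-2\sqrt{\lambda(K)}\big)+o(1)\Big].$$

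Here $\Phi$ is the standard normal distribution function and $\lambda(K)$ is the first Dirichlet eigenvalue of $K$. The population tends to infinity first. The error then vanishes as the inradius of $K$ grows, uniformly in the dimension and shape of $K$. We also apply the formula to the "Lemons Problem."

## 1 Introduction

In random sample voting, a small group of citizens decides for everyone. Chaum (2016) proposed protecting this group from vote buying by issuing decoy ballots, which look real but are not counted. Parkes, Tylkin and Xia (2017) gave conditions under which decoys deter a buyer. Gersbach, Mamageishvili and Tejada (2017) then showed that an adversary who knows the number of real ballots in each district can get the decoys almost for free. Their *Devil's Menu* compares the number of citizens who claim to hold a real ballot with the known quota. They mention random counts as a countermeasure and leave its analysis open.

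The designer of the election thus faces a conflict. Independent coin tosses leave the adversary nothing to compare, but they do not guarantee a representative sample. Balanced designs do, usually for many overlapping traits at once (Deville and Tillé, 2004; Flanigan et al., 2021). But each trait that is balanced gives the adversary another check on a citizen's claim. What, then, does a given standard of representativeness cost in security?

We answer this question for large populations with independent, evenly split binary traits. The standard may be any symmetric convex body $K$ of permitted imbalances that contains a large ball. Its cost depends on a single number, the lowest eigenvalue $\lambda(K)$ of the Dirichlet Laplacian on $K$.

We prove two matching results. First, the designer can force the expenditure displayed in the abstract by drawing the imbalance from a squared ground state. Second, against every admissible design, the adversary can get down to this expenditure with a two-slot menu in which each citizen has a strictly dominant slot. For example, if each of $d$ traits must be balanced to within $w$ seats, with $w$ large, decoys are almost worthless when $w\ll\sqrt d$. They can be made almost fully effective when $w\gg\sqrt d$.

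The closest mathematical work concerns data privacy. For a cube, the order $\sqrt d$ is familiar from tracing attacks (Bun, Ullman and Vadhan, 2018; Dwork et al., 2015) and from bounded-noise mechanisms (Dagan and Kur, 2022). Squared ground states are known to minimize Fisher information and have been proposed as noise (Farokhi and Sandberg, 2019; Alghamdi et al., 2023). Pairing such a density with a rule built on a slightly larger domain is an idea found in minimax estimation (Bickel, 1981). Dong, Su and Zhang (2021) prove Gaussian limits for testing shifts of log-concave noise under regularity conditions, and optimize mean squared error within that class. Wei, Bienstock and Polychroniadou (2026) treat arbitrary noise under a mean squared error budget in a strong-privacy regime, using rotational symmetry. To our knowledge, the exact optimal testing curve for a general convex constraint is new. The main step is a test that reaches this curve against *every* distribution on $K$, without smoothness, log-concavity or product structure.

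Section 2 sets up the model. Section 3 constructs the design and Section 4 the menu. Section 5 contains applications, and Section 6 concludes.

## 2 The Model

Each citizen $i\in N$ has a public profile $v(i)\in\{-1,1\}^d$. Each profile $v$ is shared by $m$ citizens, who form the *district* $N_v$. Thus $n=2^dm$. We fix a rational $p\in(0,1)$ and consider only values of $m$ for which $pm$ is an integer. The *imbalance* of $S\subseteq N$ is $Y(S)=\sum_{i\in S}v(i)$.

A *standard* is a convex body $K=-K\subset\mathbb R^d$. We write $r(K)$ for its inradius, $\|\cdot\|_K$ for its norm, and $|\cdot|$ for the Euclidean norm. Its first Dirichlet eigenvalue is

$$\lambda(K)=\min\Big\{\int|\nabla\phi|^2:\ \phi\in H^1_0(\operatorname{int}K),\ \int\phi^2=1\Big\},$$

so that $\lambda(cK)=\lambda(K)/c^2$. A *$K$-design* is a distribution of the set $R$ of real voters such that $\Pr(i\in R)=p$ for all $i$ and $Y(R)\in K$ always. The design is public, and each citizen learns only his own status. Citizens are risk-neutral. They value a real ballot at $V>0$ and a decoy at $0$.

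An *attack* is a finite game among the citizens, possibly with chance moves, whose rules do not depend on $R$. The adversary is committed to it, and all her payments are nonnegative. At the end, each citizen is offered a price and decides whether to sell. We allow all Bayesian Nash equilibria, pure or mixed, in which the strategy of a real voter never accepts a price below $V$. For $\alpha\in(0,1)$, let $C(\alpha)$ be the infimum of expected expenditure over attacks and equilibria that buy at least $\alpha pn$ real ballots in expectation. Buying from randomly chosen citizens by brute force costs $nV\alpha$.

A *test* is a family $g$ of functions $g_i:2^{N\setminus\{i\}}\to[0,1]$. Its acceptance rates for real and decoy voters are

$$\rho_1(g)=\frac1n\sum_i \mathbb E[g_i(R\setminus\{i\})\mid i\in R],\qquad \rho_0(g)=\frac1n\sum_i \mathbb E[g_i(R)\mid i\notin R].$$

Put $\beta(\alpha)=\min\{\rho_0(g):\rho_1(g)\ge\alpha\}$. This function is nondecreasing, and $\beta(\alpha)\le\alpha$. The following reduction uses the familiar device of pricing each agent from the other agents' reports (see, e.g., Ronen, 2001).

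**Lemma 1.** *For every design, $C(\alpha)=nV[p\alpha+(1-p)\beta(\alpha)]$. The infimum is approached by two-slot menus in which each citizen has a strictly dominant slot.*

*Proof.* Fix an attack and an equilibrium. Let $g_i(S)$ be the probability that $i$ sells when he follows his strategy as a real voter and $S$ is the set of other real voters. The adversary buys $pn\rho_1(g)$ real ballots in expectation and pays at least $V$ for each. A decoy voter can copy this strategy, so he receives at least $V\,\mathbb E[g_i(R)\mid i\notin R]$. Summing gives the lower bound.

Conversely, take an optimal test, scaled so that $\rho_1(g)=\alpha$. After mixing it slightly with the constant $\alpha$, we may assume $0<g_i<1$. With $S$ denoting the other applicants for slot $s_1$, offer citizen $i$ these prices:

| slot $s_1$ | slot $s_2$ |
|---|---|
| $V+\varepsilon$ with probability $g_i(S)$, otherwise $0$ | $(V+\varepsilon)g_i(S)+\varepsilon$ for sure |

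For small $\varepsilon$, the price in $s_2$ is below $V$. A real voter then gains $\varepsilon g_i(S)>0$ from $s_1$ and nothing from $s_2$. A decoy voter gains $\varepsilon$ more from $s_2$ than from $s_1$. Letting $\varepsilon$ and the mixing weight vanish gives the upper bound. ∎

We will compare $\beta$ with the Gaussian testing curve

$$T_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)-\mu).$$

For $0\le\mu<\infty$, it is continuous, increasing and convex on $[0,1]$.

## 3 The Ground-State Design

In Sections 3.1 and 4.1 we consider a sequence of standards, of arbitrary dimensions, with

$$r=r(K)\to\infty,\qquad \lambda(K)\to\lambda<\infty,\qquad \mu:=2\sqrt\lambda. \tag{1}$$

Limits refer to this sequence, whose index we suppress.

Let $v$ be uniform on $\{-1,1\}^d$. Let $\xi$ have independent coordinates with density $e^{-|x|}/2$, and let $G$ be standard normal. These are independent of each other and of everything else. We use two variance inequalities. If $F(v,\xi)$ is square integrable, locally Lipschitz and convex in $v$, then

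$$\operatorname{Var}F\le 2\,\mathbb E|\nabla_vF|^2+4\,\mathbb E|\nabla_\xi F|^2. \tag{2}$$

This follows by tensorization from the one-dimensional cases. For a sign, the inequality is immediate from convexity, with subgradients allowed. For $\xi$, see Bobkov and Ledoux (1997). Second, under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, Brascamp and Lieb (1976, Theorem 4.1) give

$$\operatorname{Var}F\le \mathbb E\langle(\nabla^2\Psi)^{-1}\nabla F,\nabla F\rangle \tag{3}$$

for square integrable $F\in C^1$.

### 3.1 A ground state with soft walls

The logarithm of the Dirichlet eigenfunction is singular at the boundary of $K$. We therefore replace the boundary by a gentle penalty. Put

$$\eta=r^{-1/2},\qquad W(y)=\eta^2\operatorname{dist}(y,K)^2.$$

The operator $-\Delta+W$ on $\mathbb R^d$ has a simple lowest eigenvalue $\kappa$. Its eigenfunction $\psi=e^{-U}$ is positive, even and $C^2$. We normalize it by $\int\psi^2=1$ and let $X$ have density $\psi^2$. The eigenvalue equation reads

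$$\Delta U=\kappa+|\nabla U|^2-W. \tag{4}$$

**Lemma 2.** *We have $0\preceq\nabla^2U\preceq\eta I$. Under (1), both $\kappa$ and $\mathbb E|\nabla U(X)|^2$ tend to $\lambda$, and $\Pr(X\in(1+\gamma)K)\to1$ for each fixed $\gamma>0$.*

*Proof.* For the Hessian we follow the method of Brascamp and Lieb (1976). Call a positive function $u$ *$c$-regular* if $u$ is log-concave and $e^{c|y|^2/2}u$ is log-convex. Both $W$ and

$$\eta^2|y|^2-W(y)=\eta^2\max_{x\in K}\big(2\langle x,y\rangle-|x|^2\big)$$

are convex. Multiplication by $e^{-\tau W}$ therefore changes $c$ to $c+2\tau\eta^2$.

The heat operator $e^{\tau\Delta}$ changes $c$ to $c/(1+2\tau c)$. Indeed, it preserves log-concavity by Prékopa's theorem. The other property follows by completing the square, since mixtures of log-convex functions are log-convex.

Hence $e^{\tau\Delta}e^{-\tau W}$ preserves $\eta$-regularity. Start from $e^{-\eta|y|^2/2}$, apply Trotter's formula, and let time tend to infinity. This exhibits $\psi$ as an $L^2$-limit of normalized $\eta$-regular functions. Along a subsequence the convergence holds almost everywhere. The midpoint inequalities thus pass to the continuous limit $\psi$, which proves the Hessian bounds.

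Using the Dirichlet eigenfunction as a trial function gives

$$\|\nabla\psi\|_2^2+\mathbb EW(X)=\kappa\le\lambda(K).$$

So $\mathbb E\operatorname{dist}(X,K)^2=O(r)$. Points within distance $\gamma r$ of $K$ lie in $(1+\gamma)K$, which proves the last claim.

Finally, let $\chi=(1-\operatorname{dist}(\cdot,K)/(\gamma r))_+$. Then $\chi\psi$ is supported in $(1+\gamma)K$ and $\|\chi\psi\|_2\to1$. Moreover,

$$\frac{\sqrt{\lambda(K)}}{1+\gamma}\,\|\chi\psi\|_2\le\|\nabla(\chi\psi)\|_2\le\|\nabla\psi\|_2+\frac1{\gamma r}.$$

Since $\gamma$ is arbitrary and $\|\nabla\psi\|_2^2=\mathbb E|\nabla U(X)|^2$, both limits follow. ∎

The next lemma is a form of the projection theorem of Sudakov (1978) and Diaconis and Freedman (1984). Let $\zeta$ have i.i.d. coordinates from a fixed law with mean $0$ and variance $1$, independent of all other variables.

**Lemma 3.** *Let $(a,c)$ be random in $\mathbb R^d\times\mathbb R$, with independent copy $(a',c')$. Suppose that, in probability, $|a|^2+c^2\to\sigma^2$, $\max_k|a_k|\to0$ and $\langle a,a'\rangle\to0$. Then the conditional law of $\langle a,\zeta\rangle+cG$ given $\zeta$ converges weakly to $N(0,\sigma^2)$, in probability.*

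*Proof.* Let $G'$ be an independent copy of $G$. Condition on $(a,c,a',c')$ and apply Lindeberg's theorem. The pair $(\langle a,\zeta\rangle+cG,\ \langle a',\zeta\rangle+c'G')$ converges in law to two independent $N(0,\sigma^2)$ variables. So for bounded continuous $h$, the variable $\mathbb E[h(\langle a,\zeta\rangle+cG)\mid\zeta]$ has mean tending to $\mathbb Eh(\sigma G)$ and variance tending to $0$. ∎

We now show that typical shifts of $X$ are hard to detect. Dong, Su and Zhang (2021) also apply the projection theorem to a score vector.

**Lemma 4.** *Assume (1) and fix $\tau>0$. Outside a set of values of $\zeta$ of probability $o(1)$,*

$$\mathbb E_Xg(X)\ge T_{\tau\mu}\big(\mathbb E_Xg(X-\tau\zeta)\big)-o(1) \tag{5}$$

*holds uniformly over measurable $g:\mathbb R^d\to[0,1]$. Moreover, $\|\zeta\|_K\to0$ in probability.*

*Proof.* Let $a=2\nabla U(X)$, so that $\mathbb E|a|^2\to\mu^2$. The log-concave density $\psi^2$ decays exponentially, and integration by parts gives

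$$\mathbb E\,aa^{\top}=2\,\mathbb E\nabla^2U(X)\preceq2\eta I,\qquad \sum_k\mathbb Ea_k^4=6\sum_k\mathbb E\big[a_k^2\,\partial_k^2U(X)\big]\le6\eta\,\mathbb E|a|^2.$$

Thus $\langle a,a'\rangle\to0$ and $\max_k|a_k|\to0$ in probability. Apply (3) with $\Psi=2U+\delta|y|^2$ and $F=(4|\nabla U|^2+\delta)^{1/2}$, and let $\delta\downarrow0$. This gives $\operatorname{Var}|a|\le2\eta$, so $|a|\to\mu$ in probability.

Lemma 3 therefore applies with $c=0$. The conditional second moments of $\langle a,\zeta\rangle$ are bounded in probability. Hence, outside a set of $\zeta$ of probability $o(1)$, we can couple $\langle a,\zeta\rangle$ with $\mu G$ at $L^1$-distance $o(1)$.

Fix such a $\zeta$ and put $A(t)=\mathbb Eg(X-t\zeta)$. A $[0,1]$-valued variable $h$ satisfies $|\mathbb E[hG]|\le\Phi'(\Phi^{-1}(\mathbb Eh))$, since the extreme cases are indicators of half-lines. Consequently,

$$|A'(t)|=\big|\mathbb E[g(X-t\zeta)\langle a,\zeta\rangle]\big|\le\mu\,\Phi'(\Phi^{-1}(A(t)))+o(1).$$

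If $\tilde A$ is the truncation of $A$ to $[\delta,1-\delta]$, then $\Phi^{-1}(\tilde A)$ is $(\mu+o(1))$-Lipschitz. Comparing $t=0$ with $t=\tau$ and letting $\delta\to0$ slowly proves (5).

Now let $g$ be the indicator of the complement of $2K$. By Lemma 2, $\mathbb Eg(X)\to0$. If $\|\tau\zeta\|_K>4$, then $\mathbb E_Xg(X-\tau\zeta)\ge\Pr(X\in2K)\to1$, which violates (5). So $\Pr(\|\zeta\|_K>4/\tau)\to0$ for every $\tau$. ∎

### 3.2 The design

The profiles generate the lattice $\Lambda$ of integer vectors whose coordinates all have the same parity. The map $M(D)=\sum_vD_vv$ sends the integer vectors indexed by districts onto $\Lambda$. As $\Lambda$ is a free abelian group, $M$ has an additive right inverse $\sigma$. Given $\gamma\in(0,1)$ and an integer $h$, the designer proceeds as follows:

1. Draw $X$ as in Section 3.1, for the body $(1-\gamma)K$.
2. Choose a parity by a fair coin. Round each coordinate of $X$, independently and without bias, to a neighboring integer of that parity. Call the result $X'$. Set $Z=X'$ if $X'\in K$, and $Z=0$ otherwise.
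3. Independently draw $H\in\ker M$, with coefficients in a fixed lattice basis that are independent and uniform on $\{-h,\dots,h\}$. Set $D=\sigma(Z)+H$.
4. In each district $N_v$, independently give real ballots to $pm+D_v$ uniformly chosen citizens.

The vector $D$ is bounded independently of $m$, so Step 4 is feasible for large $m$. Its law is symmetric, so each citizen is chosen with probability exactly $p$. Also $Y(R)=M(D)=Z\in K$. The procedure is thus a $K$-design.

**Theorem 1 [What the designer can guarantee].** *For every $p$ and $\varepsilon>0$ there is $r_0$ with the following property. For every $d$, every standard with $r(K)\ge r_0$, and all sufficiently large $m$ (depending on $K$), some $K$-design satisfies*

$$\beta(\alpha)\ge T_{2\sqrt{\lambda(K)}}(\alpha)-\varepsilon\qquad\text{for all }\alpha\in(0,1-\varepsilon].$$

*Proof.* By passing to subsequences, it suffices to prove the claim eventually along any sequence with $r\to\infty$ and $\lambda(K)\to\lambda\in[0,\infty]$. If $\lambda=\infty$, the right-hand side is eventually negative. So assume (1), fix $\gamma$, and put $\mu'=\mu/(1-\gamma)$.

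By Lemma 4, $\|v\|_K\to0$ in probability. By (2), its variance is at most $2/r^2$. Hence $\mathbb E\|v\|_K\to0$. Given $X$ and the parity, the rounding errors are independent, centered, and contained in $[-2,2]$. Convexity gives

$$\mathbb E\|X'-X\|_K\le2\,\mathbb E\|v\|_K\to0.$$

With Lemma 2, this shows $\Pr(Z\ne X')\to0$. Rounding commutes in law with translations by $\Lambda$. So (5) implies that, for all but a share $o(1)$ of the profiles $v$,

$$\mathbb Ef(Z)\ge T_{\mu'}\big(\mathbb Ef(Z-v)\big)-o(1)\qquad\text{for all }f:\Lambda\to[0,1]. \tag{6}$$

Take any test $g$ and any $i\in N_v$. Let $\bar g(x)$ be the average of $g_i(S)$ over the sets $S\subseteq N\setminus\{i\}$ with $pm+x_u$ members in each district $u$. Set $\bar g(x)=0$ if there is no such set. We have $\Pr(i\in R\mid D)=p+D_v/m$. Therefore, up to errors that vanish as $m\to\infty$, the acceptance probabilities of $i$ as a real and as a decoy voter are $\mathbb E\bar g(D-e_v)$ and $\mathbb E\bar g(D)$, where $e_v$ is the unit vector of district $v$. Now

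$$D-e_v=\sigma(Z-v)+H-(e_v-\sigma(v)),\qquad e_v-\sigma(v)\in\ker M.$$

Choose $h$ so large that each of these finitely many kernel shifts changes the law of $H$ by $o(1)$ in total variation. Then take $m$ large. With $f(z)=\mathbb E\bar g(\sigma(z)+H)$, the two acceptance probabilities are $\mathbb Ef(Z-v)+o(1)$ and $\mathbb Ef(Z)+o(1)$.

Averaging (6) over citizens and using the convexity of $T_{\mu'}$ yields $\rho_0(g)\ge T_{\mu'}(\rho_1(g))-o(1)$, uniformly in $g$. Taking $\gamma$ small completes the proof. ∎

## 4 A Matching Devil's Menu

Suppose that the other citizens report truthfully. If the true imbalance is $Y$, their reports add up to $Y-v$ when a citizen with profile $v$ is real, and to $Y$ when he is a decoy voter. The adversary asks how much $U$ rises when this citizen is added to the reported sum.

The test rests on (4). The rise differs between the two cases by about $\Delta U(Y)$, and it fluctuates across profiles by about $|\nabla U(Y)|$. On $K$ we have

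$$\Delta U=\kappa+|\nabla U|^2\ge2\sqrt\kappa\,|\nabla U|.$$

This lower bound on the ratio of signal to noise holds wherever the designer puts $Y$. To make use of it, we must control steps $v$ of length $\sqrt d$, which may far exceed $r$.

### 4.1 Testing a single claim

**Proposition 1.** *Assume (1) with $\lambda>0$, and fix $\alpha\in(0,1)$. Let $Y$ have an arbitrary law on $K$, which may vary along the sequence. There are functions $g(y,v)\in[0,1]$ such that, in probability over $v$,*

$$\mathbb E[g(Y-v,v)\mid v]\to\alpha,\qquad \mathbb E[g(Y,v)\mid v]\to T_\mu(\alpha).$$

*Proof.* *Step 1: Smoothing.* Lemma 4 applies to $v$ and to $\xi/\sqrt2$. We can therefore let $L\to\infty$ and $\gamma\to0$ so slowly that $L^2r^{-1/2}\to0$ and

$$\Pr\big(\|v\|_K+L\|\xi\|_K\le\gamma\big)\ge\tfrac12.$$

From now on, $U,W,\kappa,\eta$ belong to the body $(1+\gamma)K$, which also satisfies (1). Define

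$$\bar U(x)=\mathbb EU(x+L\xi),\qquad \bar W(x)=\mathbb EW(x+L\xi),\qquad s=\nabla\bar U.$$

We still have $0\preceq\nabla^2\bar U\preceq\eta I$. By (2),

$$0\le\mathbb E|\nabla U(x+L\xi)|^2-|s(x)|^2\le4L^2\,\mathbb E\operatorname{tr}\big[(\nabla^2U(x+L\xi))^2\big]\le4L^2\eta\,\Delta\bar U(x).$$

Averaging (4) therefore gives, uniformly on $\mathbb R^d$,

$$\Delta\bar U=(1+o(1))\,(\kappa+|s|^2-\bar W). \tag{7}$$

For $y\in K$ and $t\in[0,1]$, the variable $F=\operatorname{dist}(y+tv+L\xi,(1+\gamma)K)$ vanishes with probability at least $1/2$. Cauchy–Schwarz and (2) give $\mathbb EF^2\le2\operatorname{Var}F\le4+8L^2$. Thus

$$\mathbb E\bar W(y+tv)\le\eta^2(4+8L^2)=o(1). \tag{8}$$

*Step 2: The second-order term.* All estimates in this step are uniform in $y\in K$. Put

$$Q(v)=\bar U(y+v)-\bar U(y)-\langle s(y),v\rangle,\qquad B=\mathbb EQ(v),\qquad b=\tfrac12(\lambda+|s|^2).$$

The function $Q$ is convex and nonnegative, vanishes at $0$, and has an $\eta$-Lipschitz gradient. Hence, for $t\in[0,1]$,

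$$|s(y+tv)-s(y)|^2\le2\eta\,Q(tv)\le2\eta\,Q(v). \tag{9}$$

The function $\partial_k^2\bar U$ is the convolution of a nonnegative function with the density of $L\xi$. Moving its $k$th argument by at most $2$ therefore changes it by a factor between $e^{-2/L}$ and $e^{2/L}$. Averaging first over $v_k$ gives

$$\mathbb E\big[v_k\,\partial_k\bar U(y+tv)\big]=\frac12\,\mathbb E\int_{-t}^{t}\partial_k^2\bar U\big(y+tv+(u-tv_k)e_k\big)\,du=(1+o(1))\,t\,\mathbb E\,\partial_k^2\bar U(y+tv).$$

Sum over $k$, integrate over $t$, and use (7) and (8). We obtain

$$B=(1+o(1))\int_0^1t\,\Big(\lambda+\mathbb E|s(y+tv)|^2+o(1)\Big)\,dt.$$

By (9), $\mathbb E|s(y+tv)|^2$ differs from $|s(y)|^2$ by at most

$$2|s(y)|\sqrt{2\eta B}+2\eta B=o(b(y)+B).$$

Since $b\ge\lambda/2>0$, it follows that $B=(1+o(1))\,b(y)$. By (2) and (9), $\operatorname{Var}Q\le4\eta B$. As $v$ and $-v$ have the same law, we conclude that, in probability,

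$$\frac{Q(\pm v)}{b(y)}\to1,\qquad \frac{|s(y-v)-s(y)|^2}{b(y)}\to0,\qquad \frac{b(y-v)}{b(y)}\to1. \tag{10}$$

*Step 3: The statistic.* For all $y\in\mathbb R^d$, define

$$a(y)=\frac{\sqrt\lambda\,s(y)}{b(y)},\qquad J(y,v)=\sqrt\lambda\;\frac{\bar U(y+v)-\bar U(y)}{b(y)}.$$

Then $|a|\le1$, so $\langle a(Y),v\rangle$ is bounded in probability. Write $o_P(1)$ for terms that vanish in probability. By (10), $|a(Y-v)-a(Y)|=o_P(1)$ and

$$J(Y,v)=\langle a(Y),v\rangle+\sqrt\lambda+o_P(1),\qquad J(Y-v,v)=\langle a(Y),v\rangle-\sqrt\lambda+o_P(1). \tag{11}$$

*Step 4: Making the fluctuation normal.* Let $\delta\to0$ so slowly that $\delta^{-2}|a(Y-v)-a(Y)|=o_P(1)$. Let $P$ project onto the eigenspaces of $\mathbb E[a(Y)a(Y)^\top]$ with eigenvalues above $\delta^4$. Its rank is at most $\delta^{-4}$. Obtain $\hat a$ from $(I-P)a$ by truncating each coordinate to $[-\delta,\delta]$, and write

$$a=Pa+\hat a+z.$$

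The vector $z$ has at most $\delta^{-2}$ nonzero coordinates. Each of the three summands is a $1$-Lipschitz function of $a$, and $|\hat a|\le1$. Since $\mathbb E|Pv|^2\le\delta^{-4}$,

$$\big|\langle(a-\hat a)(Y-v)-(a-\hat a)(Y),\,v\rangle\big|\le|a(Y-v)-a(Y)|\,\big(|Pv|+\sqrt2/\delta\big)=o_P(1). \tag{12}$$

For any unit vector $u$ we have $\mathbb E\langle(I-P)a(Y),u\rangle^2\le\delta^4$. In particular, $\mathbb Ez_k(Y)^2\le\delta^4$. By sparsity,

$$\mathbb E\langle z(Y),u\rangle^2\le\delta^{-2}\sum_ku_k^2\,\mathbb Ez_k(Y)^2\le\delta^2.$$

So $\mathbb E\langle\hat a(Y),u\rangle^2\le4\delta^2$, and independent copies of $\hat a(Y)$ are asymptotically orthogonal. By Lemma 3, the conditional law given $v$ of

$$J_0=\langle\hat a(Y),v\rangle+\sqrt{1-|\hat a(Y)|^2}\;G$$

converges to $N(0,1)$ in probability. Finally, set

$$\hat J(y,v)=J(y,v)-\langle a(y)-\hat a(y),v\rangle+\sqrt{1-|\hat a(y)|^2}\;G.$$

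By (11) and (12),

$$\hat J(Y,v)=J_0+\sqrt\lambda+o_P(1),\qquad \hat J(Y-v,v)=J_0-\sqrt\lambda+o_P(1).$$

Hence $g(y,v)=\Pr_G\big(\hat J(y,v)\le\Phi^{-1}(\alpha)-\sqrt\lambda\big)$ has both required properties. ∎

### 4.2 Attacking an arbitrary design

A designer might try to evade this test by concentrating real ballots in the districts where it performs badly for the realized $Y$. The adversary responds by adapting the test to a coarse census of the applications.

**Theorem 2 [What the adversary can guarantee].** *For every $p$ and $\varepsilon>0$ there is $r_0$ such that, for every $d$, every standard with $r(K)\ge r_0$, and every $m\ge r_0$, all $K$-designs satisfy*

$$\beta(\alpha)\le T_{2\sqrt{\lambda(K)}}(\alpha)+\varepsilon\qquad\text{for all }\alpha\in(0,1-\varepsilon].$$

*Proof.* Consider any sequence of designs with $r,m\to\infty$ and $\lambda(K)\to\lambda\in[0,\infty]$. If $\lambda=0$, use $\beta(\alpha)\le\alpha$. If $\lambda=\infty$, dilate $K$ until its eigenvalue equals a large constant $\lambda'$ with $T_{2\sqrt{\lambda'}}(1-\varepsilon)<\varepsilon/2$. The designs remain admissible. We may thus assume (1) with $\lambda>0$.

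Fix $\alpha\in(0,1)$. Since the laws in Proposition 1 are arbitrary, its convergence is uniform over them. Set $g(\cdot,v)=1$ for the exceptional profiles. Every law on $K$ then has a function $g$ such that:

- $\mathbb E[g(Y-v,v)\mid v]\ge\alpha-o(1)$ for all $v$;
- $\mathbb E[g(Y,v)\mid v]\le T_\mu(\alpha)+o(1)$ for all but a share $o(1)$ of the profiles.

Let $\ell=\lceil\sqrt m\rceil$, and draw independent offsets $\theta_u$, uniform on $\{0,\dots,\ell-1\}$. The *census* $\Gamma(S)$ consists of these offsets and the numbers $\lfloor(|S\cap N_u|+\theta_u)/\ell\rfloor$ for all districts $u$. Let $g_c$ be the function above for the conditional law of $Y=Y(R)$ given $\Gamma(R)=c$. Put $g_c=0$ if this event is impossible. Define

$$g_i(S)=\mathbb E_\theta\,g_{\Gamma(S)}\big(Y(S),v(i)\big).$$

Removing one citizen changes the census with probability $1/\ell$. Write $\Gamma=\Gamma(R)$ and $\pi_v=\mathbb E[\,|R\cap N_v|/m\mid\Gamma\,]$. Then $\mathbb E\pi_v=p$, and $|R\cap N_v|/m$ is always within $\ell/m$ of $\pi_v$. Conditioning on $\Gamma$, we find

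$$p\,\rho_1(g)\ge2^{-d}\sum_v\mathbb E\big[\pi_v\,g_\Gamma(Y-v,v)\big]-\frac1\ell-\frac\ell m\ge p\alpha-o(1),$$

$$(1-p)\,\rho_0(g)\le2^{-d}\sum_v\mathbb E\big[(1-\pi_v)\,g_\Gamma(Y,v)\big]+\frac\ell m\le(1-p)\,T_\mu(\alpha)+o(1).$$

Apply this on a fine finite grid of values of $\alpha$. The monotonicity of $\beta$ and the continuity of $T_\mu$ complete the proof. ∎

Lemma 1 turns this test into a two-slot menu. Together with Theorems 1 and 2, it gives the formula in the abstract.

### 4.3 Critical and non-critical assumptions

Neither timing nor equilibrium selection is critical. The lower bound on expenditure covers dynamic attacks and mixed equilibria, and the upper bound uses dominant slots.

The restrictions on transfers matter. With sufficiently large entry fees, correlated information can permit full extraction of rents (Crémer and McLean, 1988). Our lower bound also does not cover collusion, or payments that depend on the published tally.

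Finally, the results are asymptotic. They concern expected cost and yield in a population containing all $2^d$ profiles equally often. We give no explicit value of $r_0$, and we do not claim that the constructions can be computed efficiently for every $K$.

## 5 Extensions and Applications

### 5.1 How much slack do quotas need?

The number of real voters with $v_k=1$ differs from half the sample by $|Y_k|/2$ seats. Two natural standards bound the maximum and the root mean square of these deviations.

**Corollary 1.** *In the limit of Theorems 1 and 2, the best design has $\beta(\alpha)=T_\mu(\alpha)+o(1)$, where:*

*(i) $\mu=\pi\sqrt d/(2w)$ if every deviation must be at most $w$, with $w\to\infty$;*

*(ii) $\mu=(1+o(1))\sqrt d/(2w)$ if their root mean square must be at most $w$, with $d\to\infty$ and $w\sqrt d\to\infty$.*

*Proof.* The cube $[-2w,2w]^d$ has eigenvalue $d\pi^2/(16w^2)$. The ball of radius $2w\sqrt d$ has eigenvalue $j^2/(4w^2d)$, where $j\sim d/2$ is the first positive zero of the Bessel function of order $d/2-1$. ∎

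With many traits, separate quotas thus need $\pi$ times as much slack to give the same security. The table shows the limiting payments to decoy voters, as a share of their level under brute force, when the adversary buys half the real ballots.

| $w/\sqrt d$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| separate quotas | 0.2% | 12% | 43% | 75% | 88% |
| root mean square | 32% | 62% | 80% | 92% | 96% |

More generally, the Faber–Krahn inequality states that the ball minimizes $\lambda(K)$ among bodies of a given volume. In our limit, it is therefore the safest standard of that volume.

### 5.2 The "Lemons Problem"

Read real ballots as good cars and decoys as worthless ones. A good car is worth $V$ to its owner and $u>V$ to a buyer, who may buy any number of cars. If $pu<V$, no posted price is profitable (Akerlof, 1970). Suppose now that the set of good cars follows a $K$-design.

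**Corollary 2.** *Put $A=p(u-V)$, $B=(1-p)V$ and $\mu=2\sqrt{\lambda(K)}$. Under the conditions of Theorems 1 and 2, the infimum over $K$-designs of the buyer's optimal expected profit per seller is within $u\varepsilon$ of*

$$A\,\Phi\Big(\frac{\ln(A/B)}{\mu}+\frac\mu2\Big)-B\,\Phi\Big(\frac{\ln(A/B)}{\mu}-\frac\mu2\Big).$$

*Proof.* By Lemma 1, the optimal profit per seller is $\sup_\alpha[A\alpha-B\beta(\alpha)]$. Restricting to $\alpha\le1-\varepsilon$ loses at most $A\varepsilon$, and the same holds with $T_\mu$ in place of $\beta$. By the theorems, the infimum is within $(A+B)\varepsilon\le u\varepsilon$ of $\max_x[A\Phi(x)-B\Phi(x-\mu)]$. The maximum is attained at $x=\ln(A/B)/\mu+\mu/2$. ∎

This is the Black–Scholes expression with volatility $2\sqrt{\lambda(K)}$. It is positive even when $pu<V$.

## 6 Conclusion

For large populations with independent, evenly split binary traits, we have determined how well decoy ballots can protect a sample that must meet a symmetric convex standard of large inradius. The standard matters only through its first Dirichlet eigenvalue, and the same ground-state construction yields both the best design and the best attack. Correlated traits, populations much smaller than $2^d$, and coalitions of sellers remain to be studied.
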